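\documentclass[11pt]{amsart}
\usepackage[a4paper,left=2cm,right=2cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Cheeger constant, parallel bodies and intrinsic volumes]{The monotonicity of the Cheeger constant for outer parallel bodies stops at the second intrinsic volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $h$ be the Cheeger constant, $V_j$ the $j$-th intrinsic volume and $(\Om_t)$ the parallel bodies of a convex body $\Om\subset\R^n$, with $n\ge2$ and $1\le j\le n$. We prove that the function $t\in[0,+\infty)\longmapsto V_j(\Om_t)^{1/j}h(\Om_t)$ is non-increasing for every $\Om$ if and only if $j\le2$. The case $j=n=2$ is due to Ftouhi, who conjectured the case $j=n$. His theorem on outer parallel bodies thus extends to all dimensions when the area is read as $V_2$, while his conjecture fails for every $n\ge3$. For inner parallel bodies and $n\ge3$, the monotonicity fails for every $j$. We deduce a sharp estimate on the contact surface of the Cheeger set of a convex body. Finally, we show that for the first Dirichlet eigenvalue, the corresponding monotonicity on $[0,+\infty)$ holds only for $j=1$. This disproves a second conjecture of Ftouhi, already in the plane.
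\end{abstract}

\maketitle

\section{Introduction}

Let $\K^n$, with $n\ge2$, be the class of convex bodies of $\R^n$, that is, of compact convex sets with non-empty interior. The \textit{Cheeger constant} of $\Om\in\K^n$ is
$$h(\Om):=\inf\left\{\frac{P(E)}{|E|}\ \Big|\ E\subset\Om\ \text{measurable},\ |E|>0\right\},$$
where $P$ is the perimeter and $|\cdot|$ the volume. The problem is named after \cite{cheeger}, and we refer to \cite{parini} for an introduction.\vspace{2mm}

The infimum is attained by a unique set $C^\Om$, the \textit{Cheeger set} of $\Om$, which is convex \cite{AC}. In the plane, Kawohl and Lachand-Robert \cite{KLR} showed that $C^\Om$ is the union of the disks of radius $1/h(\Om)$ contained in $\Om$. No description of this kind is available for general convex bodies when $n\ge3$.\vspace{2mm}

Let $B$ be the closed unit ball and $r(\Om)$ the inradius of $\Om$. The outer and inner parallel bodies of $\Om$ are
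$$\Om_t:=\Om+tB\quad\text{for }t\ge0,\qquad\qquad \Om_t:=\{x\ |\ x+|t|B\subset\Om\}\quad\text{for }-r(\Om)<t<0.$$
The quermassintegrals $W_i$ and the intrinsic volumes $V_j$ are defined by Steiner's formula
\begin{equation}\label{eq:steiner}
\forall t\ge0,\qquad |\Om_t|=\sum_{i=0}^n\binom ni W_i(\Om)t^i=\sum_{j=0}^n\omega_{n-j}V_j(\Om)t^{n-j},
\end{equation}
where $\omega_k$ is the volume of the unit ball of $\R^k$. The functional $V_j$ is $j$-homogeneous. It is the volume for $j=n$, half the perimeter for $j=n-1$, and a multiple of the mean width for $j=1$. The following bodies will appear as equality cases.

\begin{definition}
A convex body is a \emph{cap body} if it is the convex hull of a ball and of an at most countable (possibly empty) set of points, such that the segment joining any two of these points meets the ball.
\end{definition}

Several scale-invariant quantities are known to be non-increasing along parallel bodies. This was shown for $|\Om_t|/r(\Om_t)^n$ by Matheron \cite{matheron}, for $P(\Om_t)/r(\Om_t)^{n-1}$ by Larson \cite{larson}, and for the isoperimetric quotient by Richter and Saor\'in G\'omez \cite{RS}, see also \cite{HS}. Ftouhi \cite[Theorem 1.2]{ftouhi} proved it for $\sqrt{|\Om_t|}\,h(\Om_t)$ when $\Om\in\K^2$. Fattah, Ftouhi and Saracco \cite{FFS} have since obtained planar extensions to isoperimetric profiles and generalized Cheeger constants. Conjectures 1 and 2 of \cite{ftouhi} assert that $|\Om_t|^{1/n}h(\Om_t)$ and $|\Om_t|^{2/n}\lambda_1(\Om_t)$ are non-increasing for every $\Om\in\K^n$, where $\lambda_1$ is the first Dirichlet eigenvalue of the Laplacian. Section 5.2 of the same paper asks which other pairs of homogeneous functionals behave in this way.\vspace{2mm}

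In this paper, we determine exactly how far the planar theorem extends within the family
$$F_j(\Om):=V_j(\Om)^{\frac1j}h(\Om),\qquad 1\le j\le n.$$
The area of a planar body is both $V_n$ and $V_2$. It is the second reading that carries over to higher dimensions.

\begin{theorem}\label{th:positive}
Let $\Om\in\K^n$, with $n\ge2$.
\begin{itemize}
\item If $\Om$ is not a ball, the functions $t\longmapsto F_2(\Om_t)$ and $t\longmapsto F_1(\Om_t)$ are strictly decreasing on $[0,+\infty)$. If $\Om$ is a ball, they are constant.
\item The right derivative of $t\longmapsto F_2(\Om_t)$ at $0$ vanishes if and only if $\Om$ is a cap body.
\end{itemize}
\end{theorem}

When $n\ge3$, neither the range of $j$ nor the range of $t$ can be enlarged, and one body shows both facts.

\begin{theorem}\label{th:negative}
For every $n\ge3$, there exist $\Om\in\K^n$, symmetric with respect to the coordinate hyperplanes, and $t\in(0,r(\Om))$ such that
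$$F_j(\Om)<F_j(\Om_t)\quad\text{for all }3\le j\le n,\qquad\text{and}\qquad F_j(\Om_{-t})<F_j(\Om)\quad\text{for all }1\le j\le n.$$
In particular, \cite[Conjecture 1]{ftouhi} is false in every dimension $n\ge3$.
\end{theorem}

Some comments on these statements and their proofs are in order.
\begin{itemize}
\item In $\R^3$, they say that $\sqrt{P(\Om_t)}\,h(\Om_t)$ never increases along outer parallel bodies, whereas $|\Om_t|^{1/3}h(\Om_t)$ may. For $n\ge4$, the normalization by the perimeter fails as well.
\item The planar proof in \cite{ftouhi} rests on the description of $C^\Om$ given in \cite{KLR}. The proof of Theorem \ref{th:positive} needs no such description. We compare $C^\Om$ with the sets $(1-s)C^\Om+s\Om$ and apply the Alexandrov--Fenchel inequality twice, first with $C^\Om$ and then with $\Om$ among the reference bodies.
\item The body of Theorem \ref{th:negative} is a long double chisel. Its middle section is a slightly elongated ball, and it ends in two segments. The Cheeger constant depends asymptotically on the middle section alone, while the intrinsic volumes depend on all the sections.\vspace{2mm}
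\end{itemize}

Theorem \ref{th:positive} leads to the following bound on the contact surface of the Cheeger set:
\begin{equation}\label{eq:contact_intro}
\forall\Om\in\K^n,\qquad \H^{n-1}(\partial C^\Om\cap\partial\Om)\ge\frac{W_{n-1}(\Om)}{W_{n-2}(\Om)}\,|C^\Om|,
\end{equation}
where $\H^{n-1}$ is the Hausdorff measure. For $n=2$, this is \cite[Proposition 4.2]{ftouhi}. We show that \eqref{eq:contact_intro} is sharp, and that the stronger bound conjectured in \cite{ftouhi} is false for $n\ge3$.\vspace{2mm}

For the first Dirichlet eigenvalue, the monotonicity stops one step earlier.

\begin{theorem}\label{th:eigenvalue}
Let $n\ge2$ and $1\le j\le n$. The function $t\longmapsto V_j(\Om_t)^{2/j}\lambda_1(\Om_t)$ is non-increasing on $[0,+\infty)$ for every $\Om\in\K^n$ if and only if $j=1$. In particular, \cite[Conjecture 2]{ftouhi} is false in every dimension $n\ge2$.
\end{theorem}

The case $j=1$ is a quick consequence of classical inequalities. The content of the theorem is the failure for $j\ge2$, which we obtain by perturbing a cap body.\vspace{2mm}

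\textbf{Outline of the paper:} Section \ref{s:notations} collects the notations and the known results that we use. Theorems \ref{th:positive} and \ref{th:negative} are proved in Section \ref{s:proofs}. Section \ref{s:discussion} deals with the contact surface and with the planar case. Theorem \ref{th:eigenvalue} is proved in Section \ref{s:eigenvalue}.

\section{Notations and preliminaries}\label{s:notations}

The facts on mixed volumes listed below can be found in \cite[Chapters 5 and 7]{schneider}.
\begin{itemize}
\item We write $s_K$ for the support function of $K$ and $V(K_1,\dots,K_n)$ for the mixed volume, where $K[i]$ stands for $i$ copies of $K$. The mixed volume is symmetric, Minkowski linear in each argument, continuous, monotone under inclusion and positive on $\K^n$. One has $W_i(K)=V(K[n-i],B[i])$ and $P(K)=nW_1(K)$.\vspace{2mm}

\item Fix $K_3,\dots,K_n\in\K^n$ and let $q(X,Y):=V(X,Y,K_3,\dots,K_n)$. We identify bodies with their support functions and extend $q$ bilinearly to real linear combinations of bodies. The Alexandrov--Fenchel inequality reads
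\begin{equation}\label{eq:AF}
q(X,Y)^2\ge q(X,X)\,q(Y,Y)
\end{equation}
for $X,Y\in\K^n$. If $K_3,\dots,K_n$ have $C^1$ boundaries, equality forces $X$ and $Y$ to be homothetic \cite[Theorem 7.6.8]{schneider}. For $n=2$, this is the equality case of Minkowski's inequality.

Inequality \eqref{eq:AF} remains true when $Y\in\K^n$ and $X$ is any linear combination of bodies $L_1,\dots,L_p$. Indeed, let $Y':=Y+\delta\sum L_i$ with $\delta>0$. Then $X+sY'$ is a body for large $s$, and $q(X,Y')^2-q(X,X)q(Y',Y')$ is unchanged when $X$ is replaced by $X+sY'$. One then lets $\delta\to0$.\vspace{2mm}

\item For $1\le j\le n$, we set
$$R_j(\Om):=\frac{W_{n-j}(\Om)}{W_{n-j+1}(\Om)}=\frac{V(\Om[j],B[n-j])}{V(\Om[j-1],B[n-j+1])}.$$
Multilinearity gives, for the right derivative at any $t\ge0$,
\begin{equation}\label{eq:dV}
\frac{d}{dt}\log V_j(\Om_t)^{\frac1j}=\frac1{R_j(\Om_t)}.
\end{equation}
Monotonicity and \eqref{eq:AF} give
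\begin{equation}\label{eq:chain}
r(\Om)\le\frac{n|\Om|}{P(\Om)}=R_n(\Om)\le\dots\le R_2(\Om)\le R_1(\Om).
\end{equation}
By a theorem of Favard, $R_2(\Om)=r(\Om)$ if and only if $\Om$ is a cap body, see \cite[Theorem 7.6.17 and Section 2.2]{schneider}.\vspace{2mm}

\item If $\partial K$ is of class $C^{1,1}$, we denote by $\nu$ its outer unit normal and by $\kappa$ the sum of its principal curvatures, defined almost everywhere. By Alter, Caselles and Chambolle \cite{ACC}, such a body $K\in\K^n$ satisfies
\begin{equation}\label{eq:ACC}
h(K)=\frac{P(K)}{|K|}\quad\Longleftrightarrow\quad\kappa\le\frac{P(K)}{|K|}\ \text{ a.e. on }\partial K.
\end{equation}
By \cite{AC}, the Cheeger set of any $\Om\in\K^n$ is a convex body of class $C^{1,1}$. It is its own Cheeger set, so that $\kappa\le h(\Om)$ a.e. on $\partial C^\Om$.\vspace{2mm}

\item By \cite[Theorem 1.3]{ftouhi}, for $\Om\in\K^n$ and $C=C^\Om$, the right derivative of $t\longmapsto h(\Om_t)$ at $0$ exists and equals $-h(\Om)/\rho(\Om)$, where
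\begin{equation}\label{eq:rho}
\frac1{\rho(\Om)}:=h(\Om)-\frac1{P(C)}\int_{\partial C}\kappa\,d\H^{n-1}=\frac1{|C|}\int_{\partial C\cap\partial\Om}\Big(1-\frac{\kappa}{h(\Om)}\Big)d\H^{n-1}.
\end{equation}
Since $h(\Om)=nW_1(C)/W_0(C)$ and $\int_{\partial C}\kappa\,d\H^{n-1}=n(n-1)W_2(C)$, this can be written as
\begin{equation}\label{eq:rho2}
\frac1{\rho(\Om)}=\frac{n\big(W_1(C)-aW_2(C)\big)}{W_0(C)},\qquad\text{with}\quad a:=\frac{n-1}{h(\Om)}=\frac{(n-1)W_0(C)}{nW_1(C)}.
\end{equation}
The inequality $W_0W_2\le W_1^2$ yields $W_1(C)-aW_2(C)\ge W_1(C)/n$. Hence $\rho(\Om)$ is positive and finite.
\end{itemize}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:positive}}

Since $(\Om_t)_s=\Om_{t+s}$ for $s,t\ge0$, the right derivative of $\log F_j(\Om_t)$ at $t\ge0$ is
\begin{equation}\label{eq:dF}
\frac{d}{dt}\log F_j(\Om_t)=\frac1{R_j(\Om_t)}-\frac1{\rho(\Om_t)}.
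\end{equation}
The theorem will therefore follow from the next statement.

\begin{proposition}\label{prop:key}
Every $\Om\in\K^n$ satisfies $\rho(\Om)\le R_2(\Om)$, with equality if and only if $\Om$ is a cap body.
\end{proposition}

\begin{proof}
We write $C=C^\Om$, $h=h(\Om)$, $\rho=\rho(\Om)$ and $a=(n-1)/h$, and we proceed in four steps.\vspace{2mm}

\textbf{\textit{First step:}} We show that $R_2(\Om)>a$.

Let $\kappa_1,\dots,\kappa_{n-1}\ge0$ be the principal curvatures of $\partial C$, and define $H_k$ by $\prod_i(1+t\kappa_i)=\sum_k\binom{n-1}kH_kt^k$. For $L\in\K^n$ and $t\ge 0$, the area formula for the Lipschitz map $x\longmapsto x+t\nu(x)$ gives
$$V(L,C_t[n-1])=\frac1n\int_{\partial C_t}s_L(\nu)\,d\H^{n-1}=\frac1n\int_{\partial C}s_L(\nu)\prod_i(1+t\kappa_i)\,d\H^{n-1}.$$
By comparing the coefficients of $t^{n-2}$ and of $t^{n-1}$, we obtain
\begin{equation}\label{eq:linear}
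V(L,C,B[n-2])-aV(L,B[n-1])=\frac1n\int_{\partial C}s_L(\nu)\,(H_{n-2}-aH_{n-1})\,d\H^{n-1}.
\end{equation}
The inequality between the arithmetic and harmonic means gives $H_1H_{n-2}\ge H_{n-1}$, and we have $aH_1=\kappa/h\le1$. Thus $H_{n-2}\ge aH_{n-1}$ a.e., and the quantity \eqref{eq:linear} is monotone in $L$. As $C\subset\Om$, it follows that
\begin{align*}
W_{n-2}(\Om)-aW_{n-1}(\Om)&\ge V(\Om,C,B[n-2])-aV(\Om,B[n-1])\\
&\ge W_{n-2}(C)-aW_{n-1}(C).
\end{align*}
The last expression is positive, because $R_2(C)\ge R_n(C)=n/h>a$ by \eqref{eq:chain}.

If $\rho\le a$, we have proved that $\rho<R_2(\Om)$. In the next two steps, we assume that $\rho>a$ and we set $\theta:=1-a/\rho\in(0,1)$.\vspace{2mm}

\textbf{\textit{Second step:}} We express $\rho$ and the minimality of $C$ by means of
$$q(X,Y):=V(X,Y,C[n-2])\qquad\text{and}\qquad D:=C-aB.$$
Here $D$ is a difference of support functions, and need not be a convex body. We have
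$$q(D,B)=W_1(C)-aW_2(C)>0\qquad\text{and}\qquad q(D,C)=W_0(C)-aW_1(C)=\frac{W_0(C)}n.$$
Hence \eqref{eq:rho2} says that $q(D,C)=\rho\,q(D,B)$, and
\begin{equation}\label{eq:DD}
q(D,D)=q(D,C)-a\,q(D,B)=\theta\,q(D,C)>0.
\end{equation}

For $s\in[0,1]$, the body $E^s:=(1-s)C+s\Om$ is contained in $\Om$. The function $s\longmapsto P(E^s)-h|E^s|$ is thus non-negative and vanishes at $0$. Its derivative at $0$ is
$$n(n-1)\,q(\Om-C,B)-nh\,q(\Om-C,C)=-nh\,q(\Om-C,D).$$
Therefore $q(D,\Om)\le q(D,C)$.

By \eqref{eq:AF} and \eqref{eq:DD}, the number $q(D,Y)$ is non-zero for every $Y\in\K^n$. It is positive for $Y=B$, and thus along the whole segment from $B$ to $\Om$. We have shown that
\begin{equation}\label{eq:variation}
0<q(D,\Om)\le q(D,C).
\end{equation}

\textbf{\textit{Third step:}} We prove the inequality. By \eqref{eq:DD}, \eqref{eq:AF} and \eqref{eq:variation},
\begin{equation}\label{eq:A}
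\theta\,q(D,C)\,q(\Om,\Om)=q(D,D)\,q(\Om,\Om)\le q(D,\Om)^2\le q(D,C)\,q(D,\Om).
\end{equation}
We divide by $q(D,C)$ and use $C\subset\Om$ to get
\begin{equation}\label{eq:B}
\theta\,q(\Om,C)\le\theta\,q(\Om,\Om)\le q(D,\Om)=q(\Om,C)-a\,q(\Om,B).
\end{equation}
As $1-\theta=a/\rho$, the inequality between the extreme terms means that $\rho\le q(\Om,C)/q(\Om,B)$.

We now keep one copy of $\Om$ fixed and replace the copies of $C$ by balls, one at a time. The sequence
$$m_k:=V(\Om,C[k],B[n-1-k]),\qquad0\le k\le n-1,$$
is positive and log-concave by the Alexandrov--Fenchel inequality. Consequently,
\begin{equation}\label{eq:C}
\rho\le\frac{q(\Om,C)}{q(\Om,B)}=\frac{m_{n-1}}{m_{n-2}}\le\frac{m_1}{m_0}\le\frac{V(\Om,\Om,B[n-2])}{V(\Om,B[n-1])}=R_2(\Om).
\end{equation}

\textbf{\textit{Fourth step:}} We treat the equality case. Assume that $\rho=R_2(\Om)$. Then $\rho>a$ by the first step. Equality holds throughout \eqref{eq:C}, hence throughout \eqref{eq:B}, hence throughout \eqref{eq:A}. In particular,
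$$\theta\,q(\Om,\Om)=q(D,\Om)=q(D,C).$$
Together with \eqref{eq:DD}, this shows that $N:=D-\theta\Om$ satisfies $q(N,\Om)=q(N,D)=0$, and so $q(N,N)=0$. For $Y\in\K^n$ and $\tau\in\R$, inequality \eqref{eq:AF} applied to $N+\tau Y$ and $\Om$ becomes
$$\tau^2q(Y,\Om)^2\ge\big(2\tau\,q(N,Y)+\tau^2q(Y,Y)\big)\,q(\Om,\Om).$$
By taking $\tau$ small and of either sign, we find $q(N,Y)=0$.

Now $N=C-C'$, where $C':=aB+\theta\Om\in\K^n$. Thus $q(C,C)=q(C,C')=q(C',C')$. Since $\partial C$ is of class $C^1$, the equality case of \eqref{eq:AF} shows that $C'$ is homothetic to $C$, and the ratio must be $1$. A translate of $aB+\theta\Om$ is therefore contained in $\Om=(1-\theta)\Om+\theta\Om$. By subtracting support functions, we see that $(1-\theta)\Om$ contains a ball of radius $a$. This gives
$$r(\Om)\ge\frac a{1-\theta}=\rho=R_2(\Om).$$
By \eqref{eq:chain} and Favard's theorem, $\Om$ is a cap body.

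Conversely, let $\Om$ be a cap body, with an inscribed ball of radius $r=r(\Om)=R_2(\Om)$ centered at the origin. For $t>0$, we have $\Om_t\subset(1+t/r)\Om$, so that $h(\Om_t)\ge h/(1+t/r)$. Hence $\rho\ge r=R_2(\Om)$, and equality holds.
\end{proof}

The second assertion of Theorem \ref{th:positive} follows from \eqref{eq:dF} and Proposition \ref{prop:key}. For the first one, the case of balls follows from scale invariance. If $\Om$ is not a ball and $t>0$, then $\Om_t$ is not a ball and has a $C^1$ boundary. It is not a cap body, since a cap body other than a ball has a vertex. Thus $\rho(\Om_t)<R_2(\Om_t)\le R_1(\Om_t)$. By \eqref{eq:dF}, the continuous functions $t\longmapsto F_2(\Om_t)$ and $t\longmapsto F_1(\Om_t)$ have negative right derivatives on $(0,+\infty)$, and so they are strictly decreasing on $[0,+\infty)$.\qed

\subsection{Proof of Theorem \ref{th:negative}}

We stretch a fixed body in one direction, so that all the functionals can be computed from its sections. This device is used for the quotient $|\cdot|/P$ in \cite[Lemma 2.9]{LRS}. The proof has four steps.\vspace{2mm}

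\textbf{\textit{First step:}} We construct the body. Let $d:=n-1\ge2$. We write the points of $\R^n$ as $(y,z)\in\R^d\times\R$ and identify $\R^d$ with $\R^d\times\{0\}$. Let $B'$ be the closed unit ball of $\R^d$ and
$$L:=[-e_1,e_1]\subset B',\qquad Z(\sigma,\ell):=\sigma B'+\ell L,\qquad\beta:=\frac{2\omega_{d-1}}{d\,\omega_d}.$$
For subsets of $\R^d$, the volume, the perimeter, the Cheeger constant and the parallel bodies are taken in $\R^d$. We have $|Z(\sigma,\ell)|=\omega_d(\sigma^d+d\beta\ell\sigma^{d-1})$, and Steiner's formula gives
\begin{equation}\label{eq:capsule}
V_m(Z(\sigma,\ell))=V_m(B')\,(\sigma^m+m\beta\ell\sigma^{m-1})\quad\text{for }1\le m\le d,\qquad V_0(Z(\sigma,\ell))=1.
\end{equation}
For $\sigma>0$, the body $Z(\sigma,\ell)$ is of class $C^{1,1}$ and
$$\kappa\le\frac{d-1}\sigma\le\frac{d\,(\sigma+(d-1)\beta\ell)}{\sigma\,(\sigma+d\beta\ell)}=\frac{P(Z(\sigma,\ell))}{|Z(\sigma,\ell)|}.$$
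By \eqref{eq:ACC}, it is its own Cheeger set. We fix $x>0$ so small that
\begin{equation}\label{eq:x}
(1+(d-1)x)(1+dx)<1+\beta,
\end{equation}
and we set $Z:=Z(1,x/\beta)$. For $t>-1$, we have $Z_t=Z(1+t,x/\beta)$ and
\begin{equation}\label{eq:hZ}
h(Z_t)=\frac{P(Z_t)}{|Z_t|}=\frac{d\,(1+t+(d-1)x)}{(1+t)(1+t+dx)}.
\end{equation}

Let $G$ be the convex hull of $Z\times\{0\}$ and $L\times\{-1,1\}$. Since $L\subset Z$, we have $G\subset Z\times\R$, and the section of $G$ at height $z\in[-1,1]$ is
$$(1-|z|)Z+|z|L=Z\big(1-|z|,\ell(|z|)\big),\qquad\text{where }\ \ell(s):=\frac x\beta(1-s)+s.$$
For $M\ge1$, we define $A_M(y,z):=(y,Mz)$ and
$$\Om^M:=A_MG.$$
This body is symmetric with respect to the coordinate hyperplanes.\vspace{2mm}

\textbf{\textit{Second step:}} We fix $t\in(-1,1)$ and find the behavior of $V_j(\Om^M_t)$ as $M\to+\infty$.

Let $G^t:=G+tB'$ if $t\ge0$, and $G^t:=\{p\ |\ p+|t|B'\subset G\}$ if $t<0$. This convex body contains the origin in its interior, and its non-empty sections are
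$$G^t(z)=Z\big(1-|z|+t,\ell(|z|)\big),\qquad|z|\le T(t):=\min(1,1+t).$$
The set $G^t_M:=A_M^{-1}(\Om^M_t)$ is obtained from $G$ in the same way as $G^t$, with $A_M^{-1}B$ in place of $B'$. From $B'\subset A_M^{-1}B\subset B'+\frac1MB$, we deduce that
\begin{equation}\label{eq:sandwich}
(G^t)_{-1/M}\subset G^t_M\subset(G^t)_{1/M}
\end{equation}
for large $M$. Thus $G^t_M\to G^t$ in the Hausdorff distance, and for every $\tau\ge0$,
$$\frac1M|\Om^M_t+\tau B|=|G^t_M+\tau A_M^{-1}B|\ \longrightarrow\ |G^t+\tau B'|=\int_{-T(t)}^{T(t)}|G^t(z)+\tau B'|\,dz.$$
Both sides are polynomials in $\tau$ of degree at most $n$, so their coefficients converge. By \eqref{eq:steiner} and \eqref{eq:capsule}, the coefficient of $\tau^{n-j}$ gives, for $1\le j\le n$,
\begin{equation}\label{eq:limV}
\frac1MV_j(\Om^M_t)\ \longrightarrow\ \int_{-T(t)}^{T(t)}V_{j-1}(G^t(z))\,dz=2V_{j-1}(B')\,I_{j-1}(t),
\end{equation}
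where $I_0(t):=T(t)$ and, for $m\ge1$,
$$I_m(t):=\int_0^{T(t)}\Big((1-s+t)^m+m\big(x(1-s)+\beta s\big)(1-s+t)^{m-1}\Big)ds.$$

\textbf{\textit{Third step:}} For the same $t$, we show that
\begin{equation}\label{eq:limh}
\lim_{M\to+\infty}h(\Om^M_t)=h(Z_t).
\end{equation}
We have $\Om^M_t\subset Z_t\times\R$. If $E\subset\Om^M_t$ has finite perimeter, its sections $E(z)$ therefore satisfy
$$P(E)\ge\int_\R P(E(z))\,dz\ge h(Z_t)\int_\R|E(z)|\,dz=h(Z_t)|E|.$$
Hence $h(\Om^M_t)\ge h(Z_t)$.

For the converse, let $\delta\in(0,1)$. As $G^t(0)=Z_t$, there is $\eta>0$ such that $(1-\delta)Z_t\times[-\eta,\eta]$ lies in the interior of $G^t$. By \eqref{eq:sandwich}, the cylinder $(1-\delta)Z_t\times[-\eta M,\eta M]$ is contained in $\Om^M_t$ for large $M$. Using it as a test set, we obtain from \eqref{eq:hZ}
$$h(\Om^M_t)\le\frac{h(Z_t)}{1-\delta}+\frac1{\eta M}.$$
We let $M\to+\infty$ and then $\delta\to0$ to get \eqref{eq:limh}.\vspace{2mm}

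\textbf{\textit{Fourth step:}} By \eqref{eq:limV} and \eqref{eq:limh}, there are constants $c_j>0$ such that, for every $t\in(-1,1)$,
\begin{equation}\label{eq:limF}
M^{-\frac1j}F_j(\Om^M_t)\ \longrightarrow\ c_j\Phi_j(t),\qquad\text{where }\ \Phi_j(t):=I_{j-1}(t)^{\frac1j}h(Z_t).
\end{equation}
It remains to study $\Phi_j$ near $0$. For $m\ge1$, a direct integration gives $I_m(0)=(1+\beta+mx)/(m+1)$. For $m\ge2$, the integrand of $I_m$ vanishes at $(s,t)=(1,0)$. Thus $I_m$ is differentiable at $0$ and
\begin{equation}\label{eq:Iprime}
I_m'(0)=\int_0^1\Big(m(1-s)^{m-1}+m(m-1)\big(x(1-s)+\beta s\big)(1-s)^{m-2}\Big)ds=1+\beta+(m-1)x.
\end{equation}
For $m=1$, the integrand equals $\beta$ at $(s,t)=(1,0)$, and the endpoint $T(t)$ moves only for $t<0$. The right derivative of $I_1$ at $0$ is then $1$, but its left derivative is $1+\beta$, which agrees with the last expression in \eqref{eq:Iprime}. Finally, $I_0(0)=1$ and the left derivative of $I_0$ at $0$ is $1$. Since
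$$\frac{1+\beta+(m-1)x}{1+\beta+mx}\ge1-\frac x{1+\beta},$$
we deduce from \eqref{eq:hZ} and \eqref{eq:x} that
$$(\log\Phi_j)'(0)\ge\Big(1-\frac x{1+\beta}\Big)+\Big(-1+\frac x{(1+(d-1)x)(1+dx)}\Big)>0.$$
Here the derivative is two-sided if $j\ge3$, and is the left derivative if $j\in\{1,2\}$.

We can therefore fix $t\in(0,1)$ such that $\Phi_j(-t)<\Phi_j(0)$ for $1\le j\le n$, and $\Phi_j(0)<\Phi_j(t)$ for $3\le j\le n$. For $M$ large, we have $t<r(\Om^M)$ by \eqref{eq:sandwich}, and \eqref{eq:limF} shows that $\Om=\Om^M$ has the required properties.\qed

\section{Discussion and applications}\label{s:discussion}

\subsection{Results on the contact surface of the Cheeger sets}

Caroccia and Ciani \cite{CC} proved that the contact surface has positive $\H^{n-1}$ measure when $\Om$ is convex. We consider the quantitative estimates
\begin{equation}\label{eq:contact}
\H^{n-1}(\partial C^\Om\cap\partial\Om)\ge\frac{|C^\Om|}{R_j(\Om)},\qquad1\le j\le n.
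\end{equation}
By \eqref{eq:chain}, they become stronger as $j$ increases. The case $j=2$ is \eqref{eq:contact_intro}. The case $j=n$ is the estimate
$$\frac{\H^{n-1}(\partial C^\Om\cap\partial\Om)}{P(\Om)}\ge\frac{|C^\Om|}{n|\Om|}$$
that forms the second part of \cite[Conjecture 1]{ftouhi}.

\begin{proposition}\label{prop:contact}
Let $n\ge2$ and $1\le j\le n$. Inequality \eqref{eq:contact} holds for every $\Om\in\K^n$ if and only if $j\le2$. In that case, its right-hand side cannot be multiplied by a constant larger than $1$.
\end{proposition}

\begin{proof}
Since $\kappa\ge0$, formula \eqref{eq:rho} gives
\begin{equation}\label{eq:contact_rho}
\H^{n-1}(\partial C^\Om\cap\partial\Om)\ge\frac{|C^\Om|}{\rho(\Om)}.
\end{equation}
With Proposition \ref{prop:key} and \eqref{eq:chain}, this proves \eqref{eq:contact} for $j\le2$.

If $\Om$ is a polytope, then \eqref{eq:contact_rho} is an equality. Indeed, the Lipschitz map $\nu$ is constant on the intersection of $\partial C^\Om$ with each facet, so that $\kappa=0$ a.e. on the contact surface.

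Next, we check that $\rho$ is continuous on $\K^n$. Let $\Om^k\to\Om$. The Cheeger constant is monotone and homogeneous, so $h(\Om^k)\to h(\Om)$. The isoperimetric inequality gives $|C^{\Om^k}|\ge\omega_n(n/h(\Om^k))^n$. Any limit point of the bounded sequence $(C^{\Om^k})$ is thus a convex body contained in $\Om$ whose quotient $P/|\cdot|$ equals $h(\Om)$. By uniqueness, $C^{\Om^k}\to C^\Om$, and \eqref{eq:rho2} shows that $\rho(\Om^k)\to\rho(\Om)$.

Let $j\ge3$. By Theorem \ref{th:negative} and \eqref{eq:dF}, some convex body satisfies $\rho>R_j$. By continuity, so does some polytope, and this polytope violates \eqref{eq:contact}. Finally, along a sequence of polytopes converging to $B$, both $\rho$ and $R_j$ tend to $1$. The quotient of the two sides of \eqref{eq:contact} then tends to $1$.
\end{proof}

\begin{remark}
The bound of \cite[Proposition 4.5]{ftouhi} is $\H^{n-1}(\partial C^\Om\cap\partial\Om)\ge h(\Om)|C^\Om|/n$. A cap body other than a ball is not $C^{1,1}$, so it satisfies $h(\Om)<P(\Om)/|\Om|=n/R_2(\Om)$. For such bodies and those near them, \eqref{eq:contact_intro} is strictly better. When $C^\Om=\Om$, the bound of \cite{ftouhi} is at least as good, by \eqref{eq:chain}.
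\end{remark}

\subsection{The planar case}

Proposition \ref{prop:key} also explains why inner parallel bodies are allowed when $n=2$. The derivative of $t\longmapsto|\Om_t|$ is $P(\Om_t)$ on all of $(-r(\Om),+\infty)$, so that \eqref{eq:dV} remains valid for negative $t$ when $j=n$. Moreover, $(\Om_t)_s\subset\Om_{t+s}$ for $s>0$. The upper right derivative of $\log F_n(\Om_t)$ is therefore at most $1/R_n(\Om_t)-1/\rho(\Om_t)$ at every $t>-r(\Om)$. For $n=2$, this is non-positive. We recover that $\sqrt{|\Om_t|}\,h(\Om_t)$ is non-increasing on $(-r(\Om),+\infty)$, without using \cite{KLR}.

\section{About the first Dirichlet eigenvalue}\label{s:eigenvalue}

We now prove Theorem \ref{th:eigenvalue}. The eigenvalue of a convex body is that of its interior.

\subsection{The case of the mean width}

Let $g:=\lambda_1^{-1/2}$ and $t\ge0$. The Brunn--Minkowski inequality of Brascamp and Lieb \cite{BL} gives $g(\Om_t)\ge g(\Om)+t\,g(B)$. The inequalities of Faber--Krahn and Urysohn give $g(\Om)\le(|\Om|/\omega_n)^{1/n}g(B)\le R_1(\Om)g(B)$. Therefore
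$$\frac{g(\Om_t)}{g(\Om)}\ge1+\frac t{R_1(\Om)}=\frac{V_1(\Om_t)}{V_1(\Om)}.$$
Applying this to each outer parallel body of $\Om$ proves the monotonicity for $j=1$.

\subsection{The other intrinsic volumes}

For $j\ge2$, the quotient $V_j(\Om_t)^{1/j}/V_2(\Om_t)^{1/2}$ is non-decreasing on $[0,+\infty)$, by \eqref{eq:dV} and \eqref{eq:chain}. It is thus enough to find a counterexample for $j=2$. We set $\Lambda:=W_{n-2}\,\lambda_1$, which is scale-invariant, and we assume for contradiction that
\begin{equation}\label{eq:assumption}
\forall\Om\in\K^n,\ \forall t>0,\qquad\Lambda(\Om_t)\le\Lambda(\Om).
\end{equation}

\textbf{\textit{First step:}} We perturb the spherical part of a cap body. Let $Q$ be the convex hull of $B$ and the point $2e_1$. On the unit sphere, $s_Q(\xi)=\max(1,2\xi_1)$. The set
$$\Sigma:=\{\xi\in\mathbb S^{n-1}\ |\ \xi_1<1/2\}$$
is an open subset of $\partial Q$. We fix $\varphi\in C_c^\infty(\Sigma)$. There is $\eps_0>0$ such that, for $|\eps|\le\eps_0$, the function $1+\eps\varphi$ is the support function of a smooth convex body $B^\eps\supset\frac12B$, and
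$$s_Q+\eps\varphi=\max(1+\eps\varphi,2\xi_1).$$
This is the support function of the convex hull $Q^\eps$ of $B^\eps$ and $2e_1$.

In terms of support functions, $Q^\eps-Q=B^\eps-B=\eps\varphi$. The formula for the first area measure of a smooth body then gives, for every $Y\in\K^n$,
\begin{equation}\label{eq:local}
V(Q^\eps-Q,Y,B[n-2])=\frac\eps n\int_{\mathbb S^{n-1}}s_Y\Big(\varphi+\frac{\Delta_{\mathbb S^{n-1}}\varphi}{n-1}\Big)d\H^{n-1}.
\end{equation}
Since $s_Q=s_B=1$ on $\Sigma$, the right-hand side equals $\frac\eps n\int_\Sigma\varphi\,d\H^{n-1}$ for both $Y=Q$ and $Y=B$. Moreover, $R_2(Q)=r(Q)=1$, that is, $V(Q,Q,B[n-2])=V(Q,B,B[n-2])$. We deduce that
\begin{equation}\label{eq:same}
V(Q^\eps,Q,B[n-2])=V(Q^\eps,B,B[n-2])
\end{equation}
and
\begin{equation}\label{eq:dW}
W_{n-2}(Q^\eps)=W_{n-2}(Q)+\frac{2\eps}n\int_\Sigma\varphi\,d\H^{n-1}+O(\eps^2).
\end{equation}

\textbf{\textit{Second step:}} We show that the continuous function $f(\eps):=\Lambda(Q^\eps)$ has a minimum at $0$.

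For $t>0$, we have
$$Q^\eps+tB\subset Q^\eps+tQ=(1+t)\,Q^{\eps/(1+t)},$$
and \eqref{eq:same} gives
$$W_{n-2}(Q^\eps+tQ)-W_{n-2}(Q^\eps+tB)=t^2\big(W_{n-2}(Q)-W_{n-2}(B)\big).$$
The eigenvalue $\lambda_1$ is non-increasing under inclusion, and $Q^\eps\supset\frac12B$. Hence there is a constant $c>0$, independent of $\eps$ and $t$, such that
$$f\Big(\frac\eps{1+t}\Big)=\Lambda(Q^\eps+tQ)\le(1+ct^2)\,\Lambda(Q^\eps+tB)\le(1+ct^2)f(\eps).$$
The last inequality is \eqref{eq:assumption}. We iterate this $k$ times with $t=k^{-2/3}$ and obtain
$$f\big(\eps(1+k^{-2/3})^{-k}\big)\le(1+ck^{-4/3})^kf(\eps).$$
Letting $k\to+\infty$, we find $f(0)\le f(\eps)$ for all $|\eps|\le\eps_0$.\vspace{2mm}

\textbf{\textit{Third step:}} We write the optimality condition. Let $\widetilde\varphi$ be the $1$-homogeneous extension of $\varphi$ and $X(p):=\chi(|p|)\nabla\widetilde\varphi(p)$, where $\chi\in C_c^\infty(0,+\infty)$ and $\chi(1)=1$. The smooth field $X$ vanishes on $\partial Q\setminus\Sigma$ and satisfies $\langle X,\nu\rangle=\varphi$ on $\Sigma$.

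The face of $Q^\eps$ with outer normal $\xi$ is the subdifferential of $s_Q+\eps\widetilde\varphi$ at $\xi$. It is thus the corresponding face of $Q$, translated by $\eps\nabla\widetilde\varphi(\xi)$. It follows that $\mathrm{Id}+\eps X$ maps $\partial Q$ onto $\partial Q^\eps$. For small $\eps$, this map is a diffeomorphism of $\R^n$, and so it maps $Q$ onto $Q^\eps$.

Let $u$ be the positive first eigenfunction of $Q$, normalized in $L^2$. It is smooth up to $\Sigma$. Hadamard's formula, which is valid for convex domains \cite[Theorem 2.5.1]{henrot}, gives
$$\lambda_1(Q^\eps)=\lambda_1(Q)-\eps\int_\Sigma|\nabla u|^2\varphi\,d\H^{n-1}+o(\eps).$$
In view of \eqref{eq:dW}, the condition $f'(0)=0$ reads
$$\int_\Sigma\Big(\frac2n\lambda_1(Q)-W_{n-2}(Q)|\nabla u|^2\Big)\varphi\,d\H^{n-1}=0.$$
As $\varphi$ is arbitrary, $|\nabla u|$ is equal to a constant $\gamma>0$ on $\Sigma$.\vspace{2mm}

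\textbf{\textit{Fourth step:}} We conclude by unique continuation, as is customary for partially overdetermined problems \cite{FG}. Let $v$ be the solution on $(0,+\infty)$ of
$$v''(s)+\frac{n-1}sv'(s)+\lambda_1(Q)v(s)=0,\qquad v(1)=0,\quad v'(1)=-\gamma.$$
The function $w(p):=u(p)-v(|p|)$ solves $\Delta w+\lambda_1(Q)w=0$ in the connected open set $U:=\{0<|p|<1\}$, and it has zero Cauchy data on $\Sigma$. By Holmgren's theorem, it vanishes near $\Sigma$. Being analytic, it vanishes in all of $U$. By continuity, $u(e_1)=v(1)=0$. This is impossible, because $e_1$ is an interior point of $Q$. Hence \eqref{eq:assumption} is false, and Theorem \ref{th:eigenvalue} is proved.\qed

\begin{remark}
Let $u_\Om$ be the first normalized eigenfunction of $\Om\in\K^n$. By \cite[Theorem 7.5]{jerison}, the right derivative of $t\longmapsto\lambda_1(\Om_t)$ at $0$ is $-\int_{\partial\Om}|\nabla u_\Om|^2d\H^{n-1}$. The inequality
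$$\frac1{P(\Om)}\int_{\partial\Om}|\nabla u_\Om|^2d\H^{n-1}\ge\frac{2\lambda_1(\Om)}{n|\Om|},$$
which is the second part of \cite[Conjecture 2]{ftouhi}, thus says that $|\Om_t|^{2/n}\lambda_1(\Om_t)$ has a non-positive right derivative at $0$. By Theorem \ref{th:eigenvalue}, it fails for some $\Om\in\K^n$, for each $n\ge2$.
\end{remark}

\section{Conclusion}

Along the outer parallel bodies of convex bodies, the normalization by $V_j$ gives a monotone quantity for the Cheeger constant exactly when $j\le2$, and for the first Dirichlet eigenvalue exactly when $j=1$. These thresholds do not depend on the dimension. The volume is therefore an admissible normalization for the Cheeger constant only in the plane, and for the eigenvalue in no dimension $n\ge2$.

Our counterexample for the eigenvalue is one of the bodies $Q^\eps$, but the argument does not identify $\varphi$ and $\eps$. It would be of interest to have an explicit planar example, and to know by how much $|\Om_t|\lambda_1(\Om_t)$ can increase in the plane.

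\end{document}
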